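# Decoder Anisotropy Sets How Often Two Codebooks on a VAE's Latent Space Can Agree

Claude

*Autonomous unpublished manuscript*

## Abstract

A latent of a variational autoencoder (VAE) is often written as the nearest prototype in latent space and read as the nearest prototype after decoding. We ask how often the best set of prototypes can make the two codes agree. For a linear decoder, agreement is one exactly when the prototypes form a product over the eigenspaces of the decoder's metric. When those axes are unknown, the answer is governed by $\Omega$, the overlap between a ball and the decoder's ellipsoid of equal volume. Random prototypes reach agreement between $\Omega/2$ and $\Omega$, with an exact limit that extends to nonlinear decoders. Our main theorem is a converse for all fine codebooks: averaged over the axes, none exceeds $C\Omega^{c}$, with universal constants. Random prototypes have the optimal exponent for both weak and strong anisotropy. In the weak regime the best agreement is $e^{-(1+o(1))B/4}$, where $B=\frac d2\log(\mathrm{AM}/\mathrm{GM})$ is the price that a mean-field encoder pays in its worst basis.

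## 1 Introduction

A pipeline that uses a VAE as a source of discrete codes needs the code it writes to be the code it reads. Hayashi (2026a) calls the probability of this event *agreement*. That paper proves that a standard training report cannot reveal it, and bounds how far a measured value can drift. It also computes the variational gap that a mean-field encoder pays for using the wrong latent axes. The price is zero in the posterior's eigenbasis. In the worst basis it is $\frac d2\log(\mathrm{AM}/\mathrm{GM})$, where AM and GM are the arithmetic and geometric means of the precision's eigenvalues.

Those results treat the two code maps as given. In the accompanying experiments on probabilistic PCA, however, both maps come from one set of prototypes. The encoder side measures distance to them in latent space, and the decoder side measures it in output space. The prototypes are a design choice. How much agreement can the best choice obtain?

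We show that the answer again depends on the axes, and involves the same price. A designer who knows the decoder's axes can obtain perfect agreement at any resolution. A designer who does not is limited by the decoder's spectrum, however many prototypes are used and however they are arranged.

The limit appears early. Suppose half the eigenvalues of the decoder's metric are $1+h$ and half are $1-h$, with $h\to0$. Then decoding preserves every distance up to a factor $1+o(1)$. If $h\ll d^{-1/2}$, random prototypes have agreement tending to one. If $h\gg d^{-1/2}$, the best agreement of any fine codebook is
$$\exp\bigl(-(1+o(1))\,dh^2/16\bigr).$$

**Contributions.**

- We characterize the prototype sets with perfect agreement (Theorem 1).
- We compute the limiting agreement of random prototypes for smooth embedding decoders, and bound it below by the mean-field price (Theorem 2).
- We prove a converse for every fine codebook, dimension and linear decoder. Its exponent is optimal up to a universal factor, and asymptotically exact in two regimes (Theorem 3). This is the main result.

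## 2 Setup: one set of prototypes, two distances

The latent $z\in\mathbb R^d$, $d\ge2$, has a continuous density $p$, for example the prior or the aggregate posterior. Given a finite set $\mathcal C\subset\mathbb R^d$ of prototypes and a decoder mean $g$, the code maps are
$$c_{\rm enc}(z)=\arg\min_{\mu\in\mathcal C}|z-\mu|,\qquad c_{\rm dec}(z)=\arg\min_{\mu\in\mathcal C}|g(z)-g(\mu)|.$$
Agreement is $\mathcal A=\Pr(c_{\rm enc}(z)=c_{\rm dec}(z))$, and the quantization error is $r(z)=|z-c_{\rm enc}(z)|$.

For a linear decoder $g(z)=Wz$ with metric $G=W^\top W\succ0$, the decoder side uses the norm $|x|_G=(x^\top Gx)^{1/2}$. We then write $\mathcal A(\mathcal C,G)$.

*Notation.* The eigenvalues of $G$ are $\lambda_1\le\dots\le\lambda_d$, and $\kappa=\lambda_d/\lambda_1$. The letters $c,C$ denote positive universal constants that may change between lines. Two scale-invariant quantities measure anisotropy:
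$$B=\frac d2\log\frac{\mathrm{AM}(\lambda)}{\mathrm{GM}(\lambda)},\qquad 
\Omega=\frac{\operatorname{vol}\{x:\ |x|\le1,\ |x|_G^2\le \mathrm{GM}(\lambda)\}}{\operatorname{vol}\{x:\ |x|\le1\}}.$$

**Definition 1 (Best agreement without the axes).** A sequence of prototype sets $\mathcal C_n$ is *fine* if its quantization error tends to zero in probability. With $Q$ Haar distributed on $O(d)$, put
$$\mathcal A^*(G)=\sup_{(\mathcal C_n)\text{ fine}}\ \limsup_{n\to\infty}\ \mathbb E_Q\,\mathcal A(\mathcal C_n,Q^\top GQ).$$

The prototypes may depend on $p$ and on the whole spectrum of $G$. Only the axes are withheld. Under a standard Gaussian prior, all the decoders $z\mapsto WQz$ generate the same data law.

A prototype that is nearest in both norms is also nearest for $G+tI$. Therefore
$$\mathcal A^*(G)\le\mathcal A^*(G+tI)\qquad(t\ge0).\tag{1}$$
In a linear-Gaussian VAE with noise variance $\sigma^2$, the posterior precision is $\Lambda=I+G/\sigma^2$. The worst-basis price of Hayashi (2026a, Theorem 3) is $B(\Lambda)$, which tends to $B(G)$ as $\sigma\to0$. By the same observation, every upper bound in Theorem 3 also holds with $\Lambda$ in place of $G$, at any noise level.

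**Scope.** A converse needs some resolution requirement, since a single prototype always has agreement one. Theorem 3(d) gives a version for finite codebooks. We do not treat encoder maps with a separate covariance for each code.

## 3 Perfect agreement

**Theorem 1 (Only products agree).** *Let $p>0$ everywhere, and let $U_1,\dots,U_k$ be the eigenspaces of $G$. Then $\mathcal A(\mathcal C,G)=1$ if and only if $\mathcal C=\mathcal C_1\times\dots\times\mathcal C_k$ with $\mathcal C_j\subset U_j$.*

*Proof.* Appendix A.

For a simple spectrum, perfect agreement thus requires scalar quantization in the basis where the mean-field price vanishes. If the number of codes is also prime, all prototypes must lie on one line.

## 4 Random prototypes

For independent uniform unit vectors $\theta,\theta'$, define
$$J(G)=\mathbb E_\theta\Bigl[\Bigl(\mathbb E_{\theta'}\max\bigl\{1,\ |\theta|_G^d/|\theta'|_G^d\bigr\}\Bigr)^{-1}\Bigr].$$

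**Theorem 2 (Agreement of random prototypes).**

**(a) Exact limit.** *Let $g$ be a $C^1$ embedding and $G(z)=Dg(z)^\top Dg(z)$. If $K$ prototypes are drawn independently from $p$, then*
$$\lim_{K\to\infty}\mathbb E\,\mathcal A=\int J(G(z))\,p(z)\,dz.$$

**(b) Overlap.** *For every $G$, $\ \Omega/(2-\Omega)\le J\le\Omega$.*

**(c) Price.** *For every $G$, $\ J\ge\max\{1-\sqrt{2B},\ \tfrac14e^{-B}\}$.*

*Proof.* Appendix B.

In a linear-Gaussian VAE, the exact posterior covariance determines $G$ up to scale, and hence determines this limit. This is consistent with the invisibility theorem of Hayashi (2026a), whose witnesses keep both maps fixed while the decoder changes.

## 5 The price of unknown axes

Lattices, trained quantizers and hierarchical codes might be expected to do much better than random prototypes. The next theorem limits all of them at once.

**Theorem 3 (Converse for all fine codebooks).**

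**(a) Every spectrum.** *There are universal $c,C>0$ such that, for all $d\ge2$, all $p$ and all $G\succ0$,*
$$\tfrac12\Omega\ \le\ J\ \le\ \mathcal A^*\ \le\ C\,\Omega^{c}.$$

**(b) Weak anisotropy.** *Along any sequence of models with $\kappa\to1$ and $B\to\infty$,*
$$\log(1/\mathcal A^*)\sim\log(1/J)\sim B/4 .$$

**(c) Strong anisotropy.** *Along any sequence with $d^{-1}\log(1/\Omega)\to\infty$,*
$$\log(1/\mathcal A^*)\sim\log(1/J)\sim\log(1/\Omega).$$

**(d) Finite codebooks.** *Let $p=N(0,I_d)$, $\kappa\le1+\epsilon$, $0<\epsilon\le c$ and $0<D\le1$. For every finite $\mathcal C$ and the metric $Q^\top GQ$,*
$$\Pr_{z,Q}\bigl(c_{\rm enc}=c_{\rm dec},\ r^2\le Dd\bigr)\le C\epsilon^{-2}\exp\Bigl(-\bigl(\tfrac14-C\epsilon-4\sqrt D\bigr)B\Bigr).$$

*Proof.* Appendix C.

By (a), the best agreement tends to zero exactly when $\Omega$ does. Part (c) includes every fixed dimension with $\kappa\to\infty$. By (d), the collapse needs only a small constant distortion per coordinate.

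**The expansion argument.** If the maps agree at $z$, then a ball and an ellipsoid centered at $z$ touch the same prototype and have no prototype in their interiors. We move $z$ and turn the axes, in a way that depends only on the position of that prototype relative to $z$. The move expands volume in the space of pairs $(z,Q)$. The empty interiors prevent many agreeing pairs from landing on the same point. Hence the agreeing pairs have small measure.

## 6 Related work

The agreement functional and its variational certificates are due to Hayashi (2026a,b). The earlier of those papers also gives sufficient geometric conditions for agreement one. Neither optimizes over prototypes. The metric $Dg^\top Dg$ is standard (Arvanitidis et al., 2018), and Jiang et al. (2026) study conflicts between latent and decoded distance in a diffusion codec.

Mismatched rate–distortion theory (Lapidoth, 1997) measures the distortion caused by searching in the wrong metric. Harbuzova et al. (2026) show that, for a Gaussian source, a codebook chosen without knowing a quadratic metric loses at most 0.11 bit per coordinate. Theorem 3 concerns the identity of the selected codeword, for which ignorance of the axes can be exponentially costly. Sao (2026) computes nearest-neighbor agreement under random projection for a fixed number of Gaussian candidates. We know of no earlier upper bound that holds for arbitrary fine codebooks.

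Several ingredients are borrowed. The quantity $J$ is the probability Jaccard index of two angular laws, and the inequalities in Theorem 2(b) are known for that index (Moulton & Jiang, 2018). Enlarging cells and bounding their overlap by counting obtuse vectors follows the packing arguments of Blichfeldt (1929) and Rankin (1955). Adding two optimality inequalities is the usual monotonicity device of optimal transport. What is new is the joint motion of the latent and the axes, and the converse it yields.

## 7 Conclusion

When two code maps share their prototypes, the decoder's spectrum limits their agreement unless the prototypes are adapted to its axes. For weak anisotropy, the exponent of that limit is one quarter of the worst-basis mean-field price. A pipeline that needs fine codes to be read back reliably should quantize along the decoder's axes, or use the decoder's metric on both sides.

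We have not determined the exact exponent between regimes (b) and (c). A converse for $\Omega$ close to one, and a converse for nonlinear decoders, also remain open.

## Appendix A. Proof of Theorem 1

For a product set, both maps choose the nearest point in each factor, because $G$ is scalar on each $U_j$.

Conversely, suppose agreement is one. The closed cells are full-dimensional polyhedra, so the two maps have the same cells. A facet between the cells of $\mu$ and $\mu'$ is normal to both $\mu-\mu'$ and $G(\mu-\mu')$. Thus $\mu-\mu'$ lies in one eigenspace.

Fix a direction in $U_j$. Almost every line in that direction changes cell only by crossing a facet transversally, and the normal of such a facet must lie in $U_j$. The other components of $c_{\rm enc}$ are therefore constant on the line. It follows that, almost everywhere, the $U_i$-component of $c_{\rm enc}(z)$ depends only on the $U_i$-component of $z$. The values taken on sets of positive volume then form a product, and these values are exactly $\mathcal C$. ∎

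## Appendix B. Proofs for Theorem 2

### B.1 The limit and its bounds

**(a)** Fix $z$ with $p(z)>0$. The points $(Kp(z))^{1/d}(\mu-z)$, $\mu\in\mathcal C$, converge to a Poisson process of unit intensity.

Both selected prototypes are at distance $O(K^{-1/d})$ from $z$ in probability. For the decoder side, this holds because $g$ is a homeomorphism onto its image and is bi-Lipschitz near $z$. On bounded sets, the rescaled decoded distance converges uniformly to $|x|_G$ with $G=G(z)$, and the limit has no ties almost surely.

The probability of agreement at $z$ therefore converges to its Poisson value. By the Mecke formula, that value is
$$\int_{\mathbb R^d}\exp\Bigl(-\operatorname{vol}\{y:\ |y|<|x|\ \text{ or }\ |y|_G<|x|_G\}\Bigr)\,dx .$$
Let $x$ have direction $\theta$, and let $v$ be the volume of the ball of radius $|x|$. The volume in the exponent is $v\,\mathbb E_{\theta'}\max\{1,|\theta|_G^d/|\theta'|_G^d\}$. Integration over $v$ and $\theta$ gives $J(G)$. Dominated convergence in $z$ finishes the proof.

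**(b)** Scale so that $\det G=1$. Then $w(\theta)=|\theta|_G^{-d}$ is the density of the direction of $N(0,G^{-1})$ with respect to the uniform law. Polar coordinates give $\Omega=\mathbb E\min(1,w)$, so $\mathbb E\max(1,w)=2-\Omega$. Hence
$$\max\{1,1/w(\theta)\}\le\mathbb E_{\theta'}\max\{1,w(\theta')/w(\theta)\}\le(2-\Omega)\max\{1,1/w(\theta)\}.$$
Invert and average over $\theta$.

**(c)** The KL divergence of the uniform law from $w$ is $\frac d2\mathbb E\log|\theta|_G^2\le B$, by Jensen's inequality. Their total variation distance is $1-\Omega$. Pinsker's inequality gives $1-\Omega\le\sqrt{B/2}$, and the Bretagnolle–Huber inequality gives $\Omega\ge\frac12e^{-B}$. Apply (b). ∎

### B.2 Lower bounds on the overlap

**Lemma 1.** *Put $s_i=\log\lambda_i$.*

1. *In any scaling of $G$, $\ \Omega\ge\frac12\exp\bigl(-\frac12\sum_i\min(s_i^2,|s_i|)\bigr)$.*
2. *We have $\Omega\ge\Pi:=\exp\bigl(-\frac14\sum_i|s_i-\log\mathrm{GM}(\lambda)|\bigr)$.*
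3. *If $\kappa\le1+\epsilon\le2$, then $\log(1/\Omega)\le(\frac14+C\epsilon)B+C\sqrt B$.*

*Proof.* Let $\varphi_0,\varphi_1$ be the densities of $N(0,I)$ and $N(0,G^{-1})$. Passing to directions reduces total variation, so $\Omega\ge\int\min(\varphi_0,\varphi_1)$. Also
$$F:=\int\sqrt{\varphi_0\varphi_1}=\prod_i\cosh(s_i/2)^{-1/2}.$$
Cauchy–Schwarz gives $\int\min(\varphi_0,\varphi_1)\ge F^2/2$. Since $\log\cosh(s/2)\le\min(s^2/8,|s|/2)$, item 1 follows.

For the other items, scale so that $\sum s_i=0$. The ellipsoid with semi-axes $\min(1,\lambda_i^{-1/2})$ lies in the intersection that defines $\Omega$. This gives item 2.

For item 3, Taylor expansion gives $\sum s_i^2=4B(1+O(\epsilon))$. Under the density $\sqrt{\varphi_0\varphi_1}/F$, the variable $L=\log(\varphi_1/\varphi_0)$ equals $-\sum\tanh(s_i/2)\xi_i^2$, with independent standard Gaussians $\xi_i$. Its mean is $O(\sum|s_i|^3)=O(\epsilon B)$, and its variance is $O(B)$. Finally,
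$$\int\min(\varphi_0,\varphi_1)=F\,\mathbb Ee^{-|L|/2}\ge\exp\Bigl(-\tfrac1{16}\textstyle\sum_i s_i^2-\tfrac12\mathbb E|L|\Bigr).\qquad∎$$

## Appendix C. Proofs for Theorem 3

Throughout, $z\sim p$ and $Q$ are independent, and the metric is $Q^\top GQ$. Put $\ell=\log(2\kappa)$. Since $c_{\rm enc}$ does not depend on $Q$, the vector
$$\theta=Q\,(c_{\rm enc}(z)-z)/r(z)$$
is uniform on the sphere. Along a fine sequence, write $\bar P(E)=\limsup_n\Pr(c_{\rm enc}=c_{\rm dec},\,E)$.

We use two tail bounds. For $M\succ0$, the identity $\mathbb E|\theta|_M^{-d}=(\det M)^{-1/2}$ and Markov's inequality give
$$\Pr(|\theta|_M^2\le t)\le t^{d/2}(\det M)^{-1/2}.\tag{2}$$
For symmetric $M$ and standard Gaussian $\xi$, the usual bound for quadratic forms (see Boucheron et al., 2013, Example 2.12) is
$$\Pr\bigl(\xi^\top M\xi>\operatorname{tr}M+2|M|_F\sqrt t+2\|M\|t\bigr)\le e^{-t}.\tag{3}$$
Here $|\cdot|_F$ and $\|\cdot\|$ are the Frobenius and operator norms.

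### C.1 The expansion lemma

Let $T\subset\mathbb R^d\setminus\{0\}$ be compact. Let $\Psi$ be a $C^1$ map into $\mathbb R^d$ defined near $T$, and let $x\mapsto R_x\in O(d)$ be continuous on $T$. For $x_1,x_2\in T$, put $R_i=R_{x_i}$ and $\delta=\Psi(x_2)-\Psi(x_1)$. Call the two points *compatible* if
$$|x_1+R_1\delta|_G^2+|x_2-R_2\delta|_G^2\ \ge\ |x_1|_G^2+|x_2|_G^2.\tag{4}$$

**Lemma 2 (Expansion).** *Assume the following.*

1. *$|\det D\Psi|\ge\Gamma>0$ on $T$.*
2. *On every pairwise compatible set, the pair $(R_x,\ R_x\Psi(x)-x)$ takes at most $N$ values.*
3. *For $|\cdot|_*$ equal to either $|\cdot|$ or $|\cdot|_G$, all $x,x'\in T$ satisfy $|R_{x'}\Psi(x)-x|_*\le\frac34|x|_*$ and $|x|_*\le\nu|x'|_*$.*

*Fix $0<\epsilon\le1$. Let $\mathcal S$ be the set of pairs $(z,Q)$ at which the maps agree and $Q(c_{\rm enc}(z)-z)\in tT$ for some $t\in(1+\epsilon)^{\mathbb Z}$. Put*
$$\omega=\max_{x\in T}\frac{|R_x\Psi(x)-x|}{|x|},\qquad p_\omega(z)=\min_{|z'-z|\le\omega r(z)}p(z').$$
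*Then, for every finite $\mathcal C$,*
$$\int_{\mathcal S}p_\omega(z)\,dz\,dQ\le\frac{CN\log(2\nu)}{\epsilon\,\Gamma}.$$
*Along a fine sequence, the same bound holds for $\limsup\Pr(\mathcal S)$.*

*Proof.* A *source* is a triple $(z,Q,t)$ as in the definition of $\mathcal S$. Write $\mu=c_{\rm enc}(z)$ and $x=Q(\mu-z)/t$. Send the source to the *target*
$$Q'=R_x^\top Q,\qquad z'=\mu-tQ'^\top\Psi(x).$$
Then $z-z'=tQ^\top(R_x\Psi(x)-x)$, so $p(z')\ge p_\omega(z)$.

We count the sources of one target. Take two of them, with $t_2\le t_1$. Then
$$Q_1(\mu_2-z_1)=t_2R_1\Psi(x_2)+t_1\bigl(x_1-R_1\Psi(x_1)\bigr).$$
Since $\mu_1$ is nearest in both norms, this vector has $|\cdot|_*$-norm at least $t_1|x_1|_*$. Assumption 3 gives $t_1\le7\nu t_2$. Thus at most $C\log(2\nu)/\epsilon$ scales occur.

If $t_1=t_2=t$, then
$$Q_1(\mu_2-z_1)=t(x_1+R_1\delta),\qquad Q_2(\mu_1-z_2)=t(x_2-R_2\delta).$$
Adding the two decoder-side optimality inequalities gives (4). The target, the scale and the pair in assumption 2 determine the source. So each scale contributes at most $N$ sources.

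For fixed $\mu$ and $t$, the map is $(x,Q)\mapsto(\Psi(x),R_x^\top Q)$ in rescaled coordinates. By invariance of Haar measure, its Jacobian is $|\det D\Psi(x)|$. The area formula, summed over $\mu$ and $t$, now gives
$$\Gamma\int_{\mathcal S}p_\omega\,dz\,dQ\le\frac{CN\log(2\nu)}{\epsilon}\int p(z')\,dz'\,dQ'.$$
The last integral is one. Along a fine sequence, $p_\omega/p\le1$ tends to one in probability, which gives the final claim. ∎

### C.2 Weak anisotropy

**Lemma 3.** *There is a universal $\epsilon_0>0$ with the following property. Let $U$ be a $G$-invariant subspace of dimension $m\ge d/2$. Suppose $G|_U$ is a multiple of $I+H$, where $\operatorname{tr}H=0$ and $\|H\|\le\epsilon\le\epsilon_0$. With $V=\operatorname{tr}H^2$,*
$$\mathcal A^*\le C\epsilon^{-2}\exp\bigl(-(\tfrac1{16}-C\epsilon)V\bigr).$$

*Proof.* Assume $V>0$, and scale so that $G|_U=I+H$. Put $a=V/m\le\epsilon^2$.

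**The typical set.** Let $T$ consist of the $x$ with $|x|\le3$ whose component $u$ in $U$ satisfies
$$1\le|u|\le1+\epsilon,\qquad \bigl||Hu|^2-a\bigr|\le C_0\epsilon a,\qquad -(\tfrac12+C_0\epsilon)a\le u^\top Hu\le3a.\tag{5}$$
Represent the direction of $u$ by a standard Gaussian $\xi\in U$. Apply (3) to $-H$ with $t=V/16$, and to $H,\pm H^2,\pm I$ with $t=V$. Outside an event of probability $6e^{-V/16}$, this gives
$$-(\tfrac12+\epsilon)V\le\xi^\top H\xi\le(2+2\epsilon)V,\qquad |H\xi|^2=V(1+O(\epsilon)),\qquad|\xi|^2=m(1+O(\epsilon)).$$
These imply (5) for a suitable $C_0$, once the scale is chosen so that $1\le|u|\le1+\epsilon$.

Let $P$ denote orthogonal projection. By (2) with $M=I-\frac12P_{U^\perp}$,
$$\Pr(|P_U\theta|<\tfrac12)\le(5/8)^{d/2}2^{d/4}\le e^{-d/20}.$$
So $Q(c_{\rm enc}(z)-z)$ lies in some $tT$, except with probability $7e^{-V/16}$.

**The motion.** On $U^\perp$, let $\Psi$ and $R_x$ be the identity. On $U$, put
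$$A=\tfrac14(Huu^\top-uu^\top H),\qquad R_x=A+(I+A^2)^{1/2},\qquad y=R_x^\top u,$$
$$b=u-2(|u|^2-1)u-2a^{-1}(u^\top Hu)Hu,\qquad \Psi=y+\eta b .$$
The matrix $R_x$ is orthogonal because $A$ is antisymmetric. We take $\eta=(1-C_1\epsilon)a/4$, with $C_1$ fixed below. We then take $\epsilon_0$ small enough that $\eta\ge a/5$.

We have $R_x=I+O(\epsilon)$ and $|b|\le2$. Thus assumption 3 of Lemma 2 holds in the Euclidean norm with $\nu=3$, and $\omega\le a/2$.

**The Jacobian.** Direct calculation gives $\Psi=fu-hHu$ on $U$, where
$$f=\sqrt{1-\tfrac1{16}\bigl(|u|^2|Hu|^2-(u^\top Hu)^2\bigr)}+\tfrac14u^\top Hu+\eta-2\eta(|u|^2-1),$$
$$h=\tfrac14|u|^2+2\eta a^{-1}u^\top Hu .$$
The derivative is $fI-hH+u\nabla f^\top-Hu\nabla h^\top$. The last two terms together have rank at most two and norm $O(\epsilon)$. Hence $\det D\Psi\ge\frac12\det(fI-hH)$.

By (5), $h=\frac14+O(\epsilon)$, $f=1+O(a)$, and
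$$f-1\ge\bigl(-\tfrac1{32}-\tfrac18+\tfrac14-C\epsilon\bigr)a.$$
Since $\operatorname{tr}H=0$,
$$\log\det(fI-hH)=m(f-1)-\tfrac1{32}V+O(\epsilon V)\ge(\tfrac1{16}-C\epsilon)V.$$
We may therefore take $\Gamma=\frac12e^{(1/16-C\epsilon)V}$.

**Compatible points are obtuse.** Suppose $x_1,x_2$ are compatible and $u_1\cdot u_2\ge-\epsilon$. We show that $u_1=u_2$. Constants in this step do not depend on $C_1$. Put
$$e=u_2-u_1,\qquad w=u_1+u_2,\qquad Z=(w\cdot e)^2+a^{-1}(w^\top He)^2,$$
$$\Sigma=|R_1y_1|_G^2+|R_2y_2|_G^2-|R_1y_2|_G^2-|R_2y_1|_G^2 .$$
By (5), $|Hw|^2$ and $|He|^2$ are at most $6a$, and $Z=O(|e|^2)$. We bound $\Sigma$ from both sides.

*Upper bound.* Let $\beta=b_2-b_1$ and $G_i=R_i^\top GR_i$. The $U^\perp$-parts of (4) cancel. In $U$, the two vectors on its left are $R_1(y_2+\eta\beta)$ and $R_2(y_1-\eta\beta)$. So (4) says
$$\Sigma\le2\eta\,\beta^\top(G_1y_2-G_2y_1)+\eta^2\beta^\top(G_1+G_2)\beta .$$
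The power series for $R_x$ gives $\|R_1-R_2\|=O(\epsilon|e|)$. Hence $G_1y_2-G_2y_1=e+O(\epsilon|e|)$. The product rule for differences and (5) give
$$\beta=e-(w\cdot e)w-a^{-1}(w^\top He)Hw+O(\epsilon|e|),$$
and in particular $|\beta|=O(|e|)$. Therefore
$$\Sigma\le2\eta(|e|^2-Z)+C\epsilon a|e|^2.\tag{6}$$

*Lower bound.* On the orthogonal group of $U$, consider
$$\Phi_i(R)=\tfrac14(Ry_i)^\top H(Ry_i)+\operatorname{tr}R.$$
By the choice of $A$, the matrix $M_i=\frac12Hu_iu_i^\top+R_i^\top$ is symmetric. It equals $I+O(\epsilon)$. If $R_i+\Delta$ is orthogonal, then $\Delta R_i^\top+R_i\Delta^\top=-\Delta\Delta^\top$. Thus
$$\begin{aligned}\Phi_i(R_i+\Delta)-\Phi_i(R_i)&=\operatorname{tr}(M_i\Delta R_i^\top)+\tfrac14(\Delta y_i)^\top H(\Delta y_i)\\&=-\tfrac12\operatorname{tr}(M_i\Delta\Delta^\top)+O(\epsilon|\Delta|_F^2)\ \le\ -\tfrac12(1-C\epsilon)|\Delta|_F^2.\end{aligned}$$
Apply this to $\Phi_1$ at $R_2$ and to $\Phi_2$ at $R_1$, and add. The result is $\Sigma/4\ge(1-C\epsilon)|R_1-R_2|_F^2$.

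The antisymmetric part of $R_2-R_1$ is $\frac14\Xi$, where $\Xi$ is the commutator of $H$ with $\frac12(we^\top+ew^\top)$. So
$$\Sigma\ge\tfrac14(1-C\epsilon)|\Xi|_F^2.\tag{7}$$
Expanding the commutator gives
$$2|\Xi|_F^2=|e|^2|Hw|^2+|w|^2|He|^2+2(w\cdot e)(Hw\cdot He)-2(w^\top He)^2-2(w^\top Hw)(e^\top He).$$
Since $w^\top Hw+e^\top He=O(a)$, the last term is at least $-C\epsilon a|e|^2$. Since $|Hw|^2+|He|^2=4a(1+O(\epsilon))$, the first two terms sum to
$$4a(1+O(\epsilon))|e|^2+4(u_1\cdot u_2)|He|^2 .$$
It remains to bound $4(u_1\cdot u_2)|He|^2+2(w\cdot e)(Hw\cdot He)$ from below.

- If $|e|\ge1$, it is at least $-C\epsilon a|e|^2$, because $u_1\cdot u_2\ge-\epsilon$ and $w\cdot e=O(\epsilon)$.
- If $|e|<1$, then $u_1\cdot u_2\ge\frac12$. Completing the square shows that it is at least $-\frac12|Hw|^2(w\cdot e)^2\ge-3a(w\cdot e)^2$.

In both cases $2|\Xi|_F^2\ge(4-C\epsilon)a|e|^2-3aZ$. Combining this with (6) and (7),
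$$\bigl(\tfrac a2-2\eta\bigr)|e|^2+\bigl(2\eta-\tfrac38a\bigr)Z\le C\epsilon a|e|^2 .$$
The coefficient of $Z$ is positive, and $\frac a2-2\eta=\frac12C_1\epsilon a$. A large universal $C_1$ forces $e=0$.

**Counting.** Suppose $n$ vectors have $|u_i|^2\le2$ and pairwise inner products below $-\epsilon$. Then $0\le|\sum u_i|^2\le2n-n(n-1)\epsilon$. The pair in assumption 2 depends only on $u$, so $N=1+2/\epsilon$ is valid. Lemma 2 completes the proof. ∎

### C.3 Strong anisotropy

A *split at $\tau$* writes $x=x_++x_-$, where $x_+$ lies in the span of the eigenvectors with eigenvalue above $\tau$ and $x_-$ in the span of the rest. Let $k_\pm$ be the two dimensions and $P_\pm$ the projections.

**Lemma 4.** *For each $\zeta\ge1$ there is $\gamma=\gamma(\zeta)\in(0,1)$ such that, for every split at $\tau$, every $0<\rho\le\tau$ and every $0<\alpha\le1$,*
$$\bar P\bigl(\rho\le|\theta_+|_G^2\le\zeta\rho,\ \ |\theta_-|^2\le\alpha\bigr)\le C\ell\,e^{\alpha k_+}\prod_{\lambda_i\le\tau}\bigl(1+\gamma^2\rho/\lambda_i\bigr)^{-1/2}.$$

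*Proof.* Scale $G$ so that $\tau=1$. Implied constants in this proof may depend on $\zeta$, but not on $\gamma$. We use Lemma 2 with $\epsilon=1$ and
$$T=\{x:\ 1\le|x|\le2,\ \ \rho\le|x_+|_G^2\le4\zeta\rho,\ \ |x_-|^2\le4\alpha\}.$$

**The motion.** On the lower subspace, let $L=(I+\gamma^2\rho\,G^{-1})^{1/2}$. Put
$$\Psi(x)=(1-\tfrac\alpha2)x_++Lx_-,\qquad v=L^{-1}x_-,\qquad A=\gamma(x_+v^\top-vx_+^\top),$$
$$R_x=A+(I+A^2)^{1/2}=I+A+\phi A^2,\qquad \phi=\Bigl(1+\sqrt{1-\gamma^2|x_+|^2|v|^2}\Bigr)^{-1}.$$
Here $A^2=-\gamma^2(|v|^2x_+x_+^\top+|x_+|^2vv^\top)$. The Jacobian is at least $e^{-\alpha k_+}\det L$, as required.

**Basic estimates.** For $x_1,x_2\in T$, put $e=x_2-x_1$, so that $\delta=\Psi(e)$. Define
$$X=|e_+|_G/\sqrt\rho,\qquad Y=|e_-|/\sqrt\alpha,\qquad E=\alpha\rho\,(\gamma X^2+\gamma XY+\gamma^2Y^2).$$
Write $\rho_+=|x_+|_G^2$ and $\rho_-=v^\top Gx_-$. We have $G\succeq I$ on the upper subspace, and $G\preceq I\preceq L$ on the lower one. Cauchy–Schwarz gives the following for every $x\in T$.

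- The scalars $\rho_+$ and $|x_+|^2$ are $O(\rho)$. Their changes from $x_1$ to $x_2$ are $O(\rho X)$, and so are $\delta\cdot x_+$ and $\delta^\top Gx_+$.
- The scalars $\rho_-$ and $|v|^2$ are $O(\alpha)$. Their changes are $O(\alpha Y)$, and so are $\delta\cdot v=e_-\cdot x_-$ and $\delta^\top Gv=e_-^\top Gx_-$.
- The change in $\phi$ is $O(X+Y)$.

**Compatible points coincide.** Inequality (4) is equivalent to
$$0\le\tfrac12\bigl(|R_1\delta|_G^2+|R_2\delta|_G^2\bigr)-\delta^\top\bigl(R_2^\top Gx_2-R_1^\top Gx_1\bigr).\tag{8}$$
First, $(R_x-I)\delta=a_1x_++a_2v$, where
$$a_1=\gamma\,\delta\cdot v-\phi\gamma^2|v|^2\,\delta\cdot x_+=O(\gamma\alpha(X+Y)),$$
$$a_2=-\gamma\,\delta\cdot x_+-\phi\gamma^2|x_+|^2\,\delta\cdot v=O(\gamma\rho(X+\gamma Y)).$$
It follows that
$$|(R_x-I)\delta|_G^2=O\bigl(\gamma^2\alpha\rho(X+Y)^2\bigr),\qquad |R_x\delta|_G^2=|\delta|_G^2+O(E).\tag{9}$$

Second, $R_x^\top Gx=Gx+fv-hx_+$, where
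$$f=\gamma\rho_+-\phi\gamma^2|x_+|^2\rho_-,\qquad h=\gamma\rho_-+\phi\gamma^2|v|^2\rho_+ .$$
For small $\gamma$, we have $f\ge\gamma\rho/2$ and $h=O(\gamma\alpha)$. The changes in $f$ and $h$ are $O(\gamma\rho(X+\gamma Y))$ and $O(\gamma\alpha(X+Y))$, respectively. Since $\delta\cdot(v_2-v_1)=\alpha Y^2$,
$$\delta^\top\bigl(R_2^\top Gx_2-R_1^\top Gx_1\bigr)\ge\delta^\top Ge+\tfrac12\gamma\alpha\rho Y^2-O(E).$$

Third, $G(L^2-L)\preceq\gamma^2\rho I$ on the lower subspace. Hence
$$|\delta|_G^2-\delta^\top Ge\le\alpha\rho\bigl(-\tfrac14X^2+\gamma^2Y^2\bigr).$$

Substitution in (8) yields
$$0\le-\tfrac14X^2-\tfrac12\gamma Y^2+O(\gamma X^2+\gamma XY+\gamma^2Y^2).$$
For small $\gamma$ this forces $X=Y=0$. Thus $N=1$.

**Assumption 3.** Estimate (9) holds with any vector in the role of $e$. Taking $e=x\in T$ gives $|(R_{x'}-I)\Psi(x)|_G=O(\gamma\sqrt\rho)$. Also $G(L-I)^2\preceq\gamma^2\rho I$, so
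$$|\Psi(x)-x|_G\le\tfrac12|x_+|_G+2\gamma\sqrt\rho.$$
Since $|x|_G\ge\sqrt\rho$, assumption 3 holds for small $\gamma$ in the norm $|\cdot|_G$, with $\nu=2\sqrt\kappa$. Lemma 2 gives the result. ∎

### C.4 Proof of Theorem 3

**Lower bound.** The initial segments of an independent sample from $p$ form a fine sequence almost surely. By Theorem 2(a), their expected agreement, averaged over $Q$, tends to $J$. The reverse Fatou lemma gives a realization whose limit superior is at least $J$. So $\mathcal A^*\ge J\ge\Omega/2$.

**Part (b).** Apply Lemma 3 with $U=\mathbb R^d$ and $\epsilon=\max(\kappa-1,1/B)$. Here
$$B=-\tfrac12\operatorname{tr}\log(I+H)=\tfrac14V(1+O(\epsilon)).$$
Therefore $\log(1/\mathcal A^*)\ge(\frac14-C\epsilon)B-2\log B-C$. Lemma 1(3) gives the matching upper bound on $\log(1/J)$.

**Part (d).** Use the construction of Lemma 3 with $U=\mathbb R^d$, and the integral form of Lemma 2. Recall that $\omega\le V/(2d)$. If $r^2\le Dd$ and $|z|\le2\sqrt d$, then
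$$p_\omega(z)/p(z)\ge\exp\bigl(-\omega r|z|-\tfrac12\omega^2r^2\bigr)\ge\exp\bigl(-(\sqrt D+\epsilon)V\bigr).$$
By (3), $\Pr(|z|>2\sqrt d)\le e^{-d/2}\le e^{-V}$. Substitute $V=4B(1+O(\epsilon))$.

**Part (c).** For every $t>0$, inequality (2) with $M=I+G/t$ gives
$$\Pr(|\theta|_G^2\le2t)\le3^{d/2}\prod_i\min(1,t/\lambda_i)^{1/2}.\tag{10}$$
Cover the complementary event by the ranges $2\rho\le|\theta|_G^2\le4\rho$, with $\rho=2^jt$ and $j\ge0$. Only $O(\ell)$ of them are nonempty. On each, the split at $\tau=\rho$ has $\rho\le|\theta_+|_G^2\le4\rho$. Lemma 4 with $\zeta=4$ and $\alpha=1$ gives
$$\bar P(|\theta|_G^2\ge2t)\le C^d\ell^2\prod_i\min(1,\lambda_i/t)^{1/2}.\tag{11}$$
At $t=\mathrm{GM}(\lambda)$, both products equal $\Pi$. Hence
$$\mathcal A^*\le C^d\ell^2\,\Pi.\tag{12}$$
Now $\ell\le1+4\log(1/\Pi)$, and $\Pi\le\Omega$ by Lemma 1(2). Under the hypothesis of (c), it follows that $\log(1/\mathcal A^*)\ge(1-o(1))\log(1/\Omega)$. The lower bound gives the reverse inequality.

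**Part (a).** Scale so that the median eigenvalue $\lambda_{\lceil d/2\rceil}$ is one. Put $s_i=\log\lambda_i$ and $S=\sum_i\min(s_i^2,|s_i|)$. By Lemma 1(1) and the bound $\ell\le3+S$, it suffices to prove
$$\mathcal A^*\le C\ell^2e^{-cS}.\tag{13}$$

The median minimizes $\sum_i|s_i-t|$ over $t$, so $\Pi\le e^{-S/4}$. Thus (12) proves (13) when $S\ge C_2d$, for a large universal $C_2$. Assume from now on that $S<C_2d$.

At least $d/2$ eigenvalues are at most one, and at least $d/2$ are at least one. By (10) and (11), there is a universal $C_3\ge3$ such that
$$\bar P\bigl(|\theta|_G^2\notin[1/C_3,\,C_3]\bigr)\le C\ell^2e^{-d}\le C\ell^2e^{-cS}.$$
We may therefore restrict to $|\theta|_G^2\in[1/C_3,C_3]$. We obtain one bound from each of three parts of the spectrum.

*Large eigenvalues.* Split at $\tau=e^{s_*}\ge C_3$, with $s_*$ fixed below. Put $S_+=\sum_{s_i>s_*}s_i$, so that $k_+\le S_+/s_*$. Suppose $S_+>0$, and let $\rho_0=S_+/(2d)$. By (2) with $M=I+GP_+$,
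$$\Pr(|\theta_+|_G^2\le\rho_0)\le e^{\rho_0d/2-S_+/2}=e^{-S_+/4}.$$
Cover the remaining values by the ranges $[\rho,4\rho]$ with $\rho=4^j\rho_0\le C_3$. By Lemma 4 with $\zeta=4$ and $\alpha=1$, range $j$ contributes at most
$$C\ell\,e^{k_+}(1+\gamma^2\rho)^{-d/4}\le C\ell\exp\bigl(S_+/s_*-c_14^jS_+\bigr).$$
The constant $c_1$ does not depend on $s_*$. Fix $s_*=\max(\log C_3,\,2/c_1,\,4C_2)$ and sum over $j$. This gives
$$\mathcal A^*\le C\ell^2e^{-cS_+},\tag{14}$$
which is trivial when $S_+=0$. Our choice of $s_*$ also ensures $k_+\le d/4$.

*Bounded eigenvalues.* Let $U$ be the span of the eigenvectors with $s_i\le s_*$, and let $\bar\lambda$ be the mean of their eigenvalues. Put $S_0=\sum_{s_i\le s_*}\min(s_i^2,1)$.

At least $d/4$ of these eigenvalues are at most one, and at least $d/4$ are at least one. So $\sum_U(\lambda_i-\bar\lambda)^2\ge\frac d4(\bar\lambda-1)^2$. Consequently
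$$5\sum_U(\lambda_i-\bar\lambda)^2\ge\sum_U(\lambda_i-1)^2\ge cS_0.$$
Fix a universal $\epsilon\le\epsilon_0$ for which the exponent in Lemma 3 is at least $V/32$. Apply that lemma on $U$ to $G+tI$, with $t=e^{s_*}/\epsilon$. Then $\|H\|\le\epsilon$ and $V\ge cS_0$. By (1),
$$\mathcal A^*\le Ce^{-cS_0}.\tag{15}$$

*Small eigenvalues.* Now split at $\tau=\rho=1/(2C_3)$, and put $S_-=\sum_{\lambda_i\le\tau}|s_i|$. Then $k_-\le S_0$ and $\rho\le|\theta_+|_G^2\le2C_3^2\rho$.

Suppose $S_->0$, and take $\alpha=\min(1,S_-/(4d))$. The event $|\theta_-|^2>\alpha$ is empty if $\alpha=1$. Otherwise, (2) with $M=I-\frac12P_-$ bounds its probability by $2^{k_-/2}e^{-S_-/16}$. On its complement, Lemma 4 with $\zeta=2C_3^2$ gives the bound $C\ell\,e^{S_-/4}C^{k_-}e^{-S_-/2}$. Hence
$$\mathcal A^*\le C\ell^2e^{CS_0-cS_-},\tag{16}$$
which again is trivial when $S_-=0$.

Finally, $S\le S_++S_-+CS_0$. Take a weighted geometric mean of (14), (15) and (16), with a sufficiently small universal weight on (16). This proves (13), and with it the theorem. ∎
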